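# Spinning Fences: Limit Motions of Label-Free Moving Target Fencing with an Internal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Zhang and Shi proposed a label-free controller with an internal model for planar second-order agents to fence a target oscillating at frequency $\omega$. This paper asks whether the fence ends up spinning around the target. Under their gain condition and for $\omega>0$, with their repulsion function or a polynomial modification of it, every solution splits asymptotically into concentric shells that turn rigidly at rate $0$, $\omega$ or $-\omega$. Under one more gain inequality, each nondegenerate minimum of the formation potential yields a spinning fence that attracts an open set. The velocity matching asserted in their main theorem therefore fails.

For slow targets, spin is the typical outcome. Let the initial state, including the controller state, have any probability density. Then the probability of permanent spin tends to one as $\omega\to0^+$ and the gains approach any gains admissible at $\omega=0$. This last result assumes a nondegeneracy condition. We verify it for two agents, for three agents with at most one exceptional repulsion gain, and for any number of agents with generic long-range repulsion.

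## 1 Introduction

A multi-agent system (MAS) that escorts or traps a moving object must keep it within the convex hull of the agents while avoiding collisions. This is the target-fencing problem. In its label-free version, no agent has an assigned position. The fence emerges from attraction to the target and repulsion between neighbors.

Chen [2] treated a stationary target, and Kou et al. [3,4] a target of unknown constant velocity. Hu, Zhang and Shi [1] allowed the target to oscillate at a known frequency $\omega$. They gave each agent an internal model and fed the repulsion both to this model and to the actuator. Their main theorem asserts fencing, collision avoidance, and convergence of every agent's velocity to that of the target. Later papers reach more general targets through different designs, using online optimization [5], finite-time estimation [6], or position feedback with connectivity preservation [7].

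The design of [1] raises a question of its own. Its internal model can sustain any motion at frequency $\omega$ without an error signal, and its potential is indifferent to the orientation of the fence. A fence turning at rate $\omega$ thus gives no agent an error to correct. Is such a motion an unstable curiosity, or is it what the agents will do?

Unwanted rotation is known in distance-based formation control, where it comes from mismatched measurements [8]. Here the agents are identical and the measurements exact. The loop is a negative imaginary system under gradient feedback, but the absolute stability results of [9] require strict dissipation and an isolated equilibrium, and neither is available. This paper makes three contributions.

1. Under the conditions of [1] and for $\omega>0$, it determines the limit motions for every number of agents. They consist of rigid concentric shells with rates in $\{0,\pm\omega\}$.
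2. Given a nondegenerate minimum of the potential and an explicit gain inequality, it shows that spin attracts an open set. With the repulsion function of [1], such minima exist for every team size when the repulsion gain is small and the sensing radius meets a mild condition.
3. Under a nondegeneracy condition on all critical points, it shows that almost every initial state leads to spin once $\omega>0$ is small and the gains are close to gains admissible at $\omega=0$. Under the same condition, at $\omega=0$ almost every fence turns through an angle of order $t^{3/4}$.

There are two technical difficulties. First, the energy is conserved along any sinusoidal motion with constant potential gradient, and such a motion need not be rigid a priori. We prove rigidity by continuing to complex time and separating logarithmic from algebraic terms, in the manner of Liouville. Second, the spinning fence is attracting from only one side, and small perturbations can carry it to lower energy. We combine a spectral calculation with the classical energy and angular momentum balances on a center manifold. Center manifolds were used for rotating swarms of a different kind in [10].

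Section 2 formulates the problem and Section 3 proves the results. Section 4 revisits the example of [1], and Section 5 concludes.

Throughout, the plane is identified with $\mathbb C$. On $\mathbb C^n$ we use $\langle p,u\rangle=\operatorname{Re}\sum_j\bar p_ju_j$ and its norm $\|\cdot\|$.

## 2 Problem Formulation

Consider $n\ge2$ agents and a target,

$$\dot x_j=v_j,\quad \dot v_j=u_j,\qquad \dot x_d=v_d,\quad \dot v_d=-\omega^2x_d,\tag{1}$$

where $\omega\ge0$ (in [1], $s_1=-\omega^2$). The controller of [1], with positive gains $k_1,\dots,k_5$, is

$$\begin{aligned}u_j&=-k_1x_j-k_2v_j-k_3\epsilon_j-k_4\zeta_j+k_5\eta_j,\\ \dot\epsilon_j&=\zeta_j,\qquad \dot\zeta_j=-\omega^2\epsilon_j+x_j-x_d-k_5\eta_j.\end{aligned}\tag{2}$$

Here $\eta_j=\sum_{l\ne j}\alpha(s_{jl})(x_j-x_l)/s_{jl}$ and $s_{jl}=|x_j-x_l|$. For a safe distance $r>0$ and a sensing radius $R>r$, let $\alpha(s)=0$ for $s>R$ and

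$$\alpha(s)=\frac1{s-r}-\frac1{R-r}+(R-s)\psi(s),\qquad r<s\le R.\tag{3}$$

The function $\psi$ is any real polynomial for which $\alpha'<0$ on $(r,R]$. The explicit function in [1] has $\psi=0$.

Let $p_j=x_j-\frac1n\sum_lx_l$. On centered configurations with all $s_{jl}>r$, define the formation potential

$$W(p)=\frac{\|p\|^2}2+k_5\sum_{j<l}\int_{s_{jl}}^\infty\alpha=\sum_{j<l}V(s_{jl}),\qquad V(s)=\frac{s^2}{2n}+k_5\int_s^\infty\alpha.\tag{4}$$

Its gradient has components $p_j-k_5\eta_j$ and is locally Lipschitz. Rotation invariance gives $\langle ip,\nabla W(p)\rangle=0$. The *spin rate* of the MAS is

$$\Omega=\langle ip,\dot p\rangle/\|p\|^2 .$$

**Definition 2.1.** Let $p^*$ be a critical point of $W$ at which no distance equals $R$. It is a *regular minimum* if the Hessian is positive definite on $(ip^*)^\perp$. It is a *saddle* if the Hessian has a negative eigenvalue.

**Definition 2.2.** A solution forms a *spinning fence* of rate $\Omega_\infty\ne0$ if

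1. $s_{jl}(t)>r$ for all $t$, and every $s_{jl}(t)$ converges;
2. $\frac1n\sum_jx_j-x_d\to0$;
3. $v_j-v_d-i\Omega_\infty(x_j-x_d)\to0$ for every $j$.

Some agent is always farther than $r/2$ from the target, so a spinning fence violates velocity matching.

**Problem 1.** Determine the limit motions of (1)–(3), and decide whether spinning fences are exceptional or typical.

## 3 Main Results

Write $\kappa=k_1-1$ and $\delta=\kappa-\omega^2$. Each result below uses some of the following conditions. The first two come from [1].

- **C1:** $s_{jl}(0)>r$ for all $j\ne l$.
- **C2:** $k_2k_3=k_4\delta$ and $\delta>k_3$.
- **C3:** $k_4\omega\le\sqrt3\,k_3$.
- **C4:** Up to rotation, $W$ has countably many critical points, and each is a regular minimum or a saddle.

Condition C3 is automatic at $\omega=0$. Condition C4 does not involve $k_1,\dots,k_4$ or $\omega$.

The mean of the agents obeys a linear regulator equation. Its matrix is Hurwitz under C2, and hence for nearby parameters, so the mean position and velocity converge to $x_d$ and $v_d$ [1, Lemma 3.4 and proof of Theorem 3.1]. With $\xi_j=\epsilon_j-\frac1n\sum_l\epsilon_l$, the remaining dynamics are

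$$\ddot p+k_2\dot p+\kappa p+k_3\xi+k_4\dot\xi=-\nabla W(p),\qquad \ddot\xi+\omega^2\xi=\nabla W(p).\tag{5}$$

The *reduced system* is (5) modulo simultaneous rotation of all variables. Its state space is a smooth manifold because $p\ne0$.

Under C2, set $c=k_2$, $a=k_4/k_2\in(0,1)$ and $b=1-a$, so that $k_3=a\delta$. In the variables $y=-a\xi$ and $z=p+a\xi$, system (5) becomes

$$\ddot y+\omega^2y=-a\nabla W(p),\qquad \ddot z+c\dot z+\kappa z=-b\nabla W(p),\qquad p=y+z.\tag{6}$$

Put $P(\lambda)=\lambda^2+k_2\lambda+\kappa$, and define the energy and angular momentum

$$E=\frac{\|\dot y\|^2+\omega^2\|y\|^2}{2a}+\frac{\|\dot z\|^2+\kappa\|z\|^2}{2b}+W(p),\qquad M=\frac{\langle iy,\dot y\rangle}a+\frac{\langle iz,\dot z\rangle}b .$$

The energy is a form of the Lyapunov function of [1]. Differentiation gives

$$\dot E=-\frac cb\|\dot z\|^2,\qquad \dot M=-\frac cb\langle iz,\dot z\rangle.\tag{7}$$

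**Remark 3.1.** Every critical point $p^*$ gives a solution $y=e^{i\omega t}p^*$, $z=0$ of (6). The proof of [1, Lemma 3.6, Case 2] overlooks it by treating a constant gradient as incompatible with periodic motion.

We use the following standard reduction principle.

**Lemma 3.1** ([11–13]). *Let $\dot X=F(X,\theta)$ be smooth, with an equilibrium $X^\circ$ at $\theta=\theta^\circ$. Suppose its linearization has a simple eigenvalue $0$ and all other eigenvalues in the open left half-plane. Let $\Omega$ be a smooth function whose differential does not vanish on the null vector. Then the following hold near $(X^\circ,\theta^\circ)$.*

1. *There is a locally invariant curve $\mathcal C_\theta$, parametrized by $\Omega$ and $C^3$ in $(\Omega,\theta)$, that contains all nearby equilibria. Write its flow as $\dot\Omega=f(\Omega,\theta)$.*
2. *There is a continuous function $\pi(X,\theta)$, equal to $\Omega$ on $\mathcal C_\theta$, with this property. If the solution on $\mathcal C_\theta$ starting at $\pi(X,\theta)$ stays near $X^\circ$, then the solution from $X$ stays near $X^\circ$ and approaches that solution exponentially.*
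3. *The set $\{\pi(\cdot,\theta^\circ)=\Omega(X^\circ)\}$ is the local strong stable manifold, a $C^1$ hypersurface.*

The analysis has three steps: the limit motions, the dynamics near a spinning fence, and the nondegeneracy conditions. The next two lemmas form Step 1.

**Lemma 3.2.** *Under C1 and C2, the solution of (6) exists for all $t\ge0$ and is collision-free. Its limit set $\Gamma$ is compact, connected and invariant. If $\omega=0$, then $\Gamma$ consists of rest states with $z=0$ and $\nabla W(p)=0$. If $\omega>0$, every solution in $\Gamma$ satisfies*

$$p(t)=d+Ae^{i\omega t}+Be^{-i\omega t},\qquad \nabla W(p(t))=-\beta d,\tag{8}$$

*with constant vectors $d,A,B$ and $\beta=(a/\omega^2+b/\kappa)^{-1}>0$.*

*Proof.* We have $W\ge\|p\|^2/2$, and $W\to\infty$ when a distance tends to $r$. Thus the sublevel sets of $E$ are compact and collision-free. By (7) and LaSalle's principle, $z$ is constant along each solution in $\Gamma$. Hence so is $g=\nabla W(p)=-\kappa z/b$.

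If $\omega=0$, boundedness of $y$ forces $g=0$ and $\dot y=0$. If $\omega>0$, then $y$ is $-ag/\omega^2$ plus a sinusoid, which gives (8). ∎

**Lemma 3.3.** *Let $\omega>0$, and let a collision-free motion satisfy (8). Join two agents when their distance is less than $R$. This graph is constant in time. Each component has centroid $0$ and rotates rigidly about $0$ at rate $0$, $\omega$ or $-\omega$.*

*Proof.* Each $s_{jl}^2$ is a real trigonometric polynomial in $\omega t$, say of degree $m_{jl}$. It is either constant or equal to $R^2$ only at isolated times. Every time interval therefore contains a subinterval on which the edge set $\mathcal E$ is fixed.

By (8), $W(p)+\beta\langle d,p\rangle$ is constant. On such a subinterval, (3) and (4) then give

$$\sum_{\mathcal E}\log(s_{jl}(t)-r)=\sum_{\mathcal E}Q(s_{jl}(t))+T(t),\tag{9}$$

where $Q$ is a polynomial and $T$ is a trigonometric polynomial.

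Choose $t_0$ in the subinterval so that the ray $t_0+i\tau$, $\tau\ge0$, avoids the countably many complex zeros of all $s_{jl}^2$ and $s_{jl}^2-r^2$. Continue (9) along this ray. For large $\tau$, each $s_{jl}$ is a convergent Laurent series in $h=e^{-\omega\tau/2}$ with a pole of order exactly $m_{jl}$. Consequently the left side of (9) equals

$$\frac{\omega\tau}2\sum_{\mathcal E}m_{jl}+O(1).$$

The right side is meromorphic in $h$ at $0$, so it is bounded or grows exponentially in $\tau$. Hence $m_{jl}=0$ on $\mathcal E$. A pair that is ever closer than $R$ thus has constant distance, and the graph is constant.

An edge vector $d'+A'e^{i\omega t}+B'e^{-i\omega t}$ of constant length satisfies $A'\overline{B'}=0$ and $A'\overline{d'}+d'\overline{B'}=0$. Exactly one of its three coefficients is nonzero, so it rotates at rate $0$ or $\pm\omega$.

Suppose two edges at one agent have different rates and lengths $s,s'<R$. The distance between their other endpoints then varies between $|s-s'|<R$ and $s+s'$. This contradicts the constancy just proved. All edges of a component therefore have the same rate.

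Finally, summing the second equation of (8) over a component cancels the repulsion and gives $\sum p_j(t)=-\beta\sum d_j$. Averaging in time yields $\sum d_j=0$, so the centroid is $0$. ∎

Step 2 concerns a regular minimum $p^*$. The solution $y=e^{i\omega t}p^*$, $z=0$ defines an equilibrium $X^*$ of the reduced system, with $\Omega(X^*)=\omega$.

**Lemma 3.4.** *Let $\omega\ge0$ and assume C2 and C3. Then $X^*$ and the spin rate $\Omega$ satisfy the hypotheses of Lemma 3.1. Along the center curve, $I:=dM/d\Omega|_{X^*}\ge\|p^*\|^2/a$, with equality when $\omega=0$.*

*Proof.* Regard the centered configurations as a real vector space, and write $J$ for multiplication by $i$. Let $K\succeq0$ be the Hessian at $p^*$, whose kernel is spanned by $Jp^*$. In the frame rotating at rate $\omega$, the linearization of (6) is

$$\ddot Y+2\omega J\dot Y=-aK(Y+Z),\qquad P\!\left(\tfrac d{dt}+\omega J\right)Z=-bK(Y+Z).\tag{10}$$

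*The zero eigenvalue.* The only constant solutions of (10) are the multiples of $(Y,Z)=(Jp^*,0)$, the tangent to the rotation orbit. There is also a solution $Y=tJp^*+Y_1$, $Z=Z_1$, where

$$K(Y_1+Z_1)=\frac{2\omega}ap^*,\qquad P(\omega J)Z_1=-\frac{2\omega b}ap^* .$$

The first equation is solvable because $p^*\perp Jp^*$, and it gives $\langle p^*,Y_1+Z_1\rangle\ge0$. Since $\operatorname{Re}P(i\omega)=\delta>0$, the second gives $\langle p^*,Z_1\rangle\le0$. On the initial state of this solution, the differential of $\Omega$ equals $1$, and that of $M$ equals

$$I=\frac{\|p^*\|^2+2\omega\langle p^*,Y_1\rangle}a\ge\frac{\|p^*\|^2}a .$$

By (7), $\dot M$ vanishes to second order at $X^*$. Thus $dM$ annihilates the range of the linearization, and the Jordan chain cannot be extended. Zero has algebraic multiplicity two in (10), and one in the reduced system.

*No other imaginary eigenvalue.* Complexify the real space. For the rest of this proof, $i$ denotes the new scalar unit. Suppose $(Y,Z)e^{i\mu t}$ solves (10), with $\mu>0$. Set $g=K(Y+Z)$, and split each vector along the orthogonal eigenspaces $J=\pm i$. With $\nu_\pm=\mu\pm\omega$ and $q_\pm=\omega^2-\nu_\pm^2$,

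$$q_\pm Y_\pm=-ag_\pm,\qquad P(i\nu_\pm)Z_\pm=-bg_\pm .$$

Taking the Hermitian product of $g$ with $Y+Z$, and using $K\succeq0$, gives

$$\sum_\pm\nu_\pm\|Z_\pm\|^2=0,\qquad \sum_\pm\left(\frac{q_\pm}a\|Y_\pm\|^2+\frac{\delta+q_\pm}b\|Z_\pm\|^2\right)\le0.\tag{11}$$

If $Z=0$, then $g=0$, so $Y$ is a multiple of the real vector $Jp^*$. Also $Y_+=0$ because $q_+\ne0$, and hence $Y=0$. This settles $\mu>\omega$, where (11) forces $Z=0$. If $\mu=\omega$, then (11) gives $Z_+=0$, hence $Y_+=0$, and its inequality gives $Y_-=Z_-=0$.

It remains to consider $0<\mu<\omega$ and $Z\ne0$. Put $m_\pm=\omega\pm\mu$. By (11), $m_+\|Z_+\|^2=m_-\|Z_-\|^2=:h>0$. Eliminate $Y_\pm$, using $|P(i\nu_\pm)|^2=(\delta+q_\pm)^2+c^2m_\pm^2$. The second sum in (11) becomes $h/b$ times

$$\frac ab\sum_\pm\left(\frac{\delta^2}{m_\pm q_\pm}+\frac{c^2m_\pm}{q_\pm}\right)+\left(\frac{2a}b+1\right)\delta\sum_\pm\frac1{m_\pm}+\frac1b\sum_\pm\frac{q_\pm}{m_\pm}.$$

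The three sums equal, respectively,

$$\frac{2\omega}{4\omega^2-\mu^2}\left(\frac{3\delta^2}{\omega^2-\mu^2}-c^2\right),\qquad \frac{2\omega}{\omega^2-\mu^2},\qquad \frac{2\omega\mu^2}{\omega^2-\mu^2}.$$

Condition C3 reads $c\omega\le\sqrt3\,\delta$, so all three are positive. This contradicts (11).

*Stability.* At $\omega=0$, each eigenvalue $\chi$ of $K$ contributes the characteristic factor

$$\lambda^4+c\lambda^3+(\kappa+\chi)\lambda^2+ac\chi\lambda+a\kappa\chi.\tag{12}$$

This is Hurwitz for $\chi>0$ by Routh's test, and equals $\lambda^2P(\lambda)$ for $\chi=0$. Now increase $\omega$ to its given value with $a,c,\kappa$ fixed and $k_3=a\delta$. Conditions C2 and C3 hold throughout. By the two preceding parts, no stable eigenvalue can reach the imaginary axis. ∎

**Lemma 3.5.** *In the setting of Lemma 3.4, the flow on the center curve satisfies, as $\Omega\to\omega$,*

$$\dot\Omega=-(\gamma+o(1))\,\Omega\,(\Omega^2-\omega^2)^2,\qquad \gamma=\frac{bc\|p^*\|^2}{a^2I\,|P(i\omega)|^2}>0.\tag{13}$$

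*At $\omega=0$, $\gamma=bc/(a\kappa^2)$.*

*Proof.* Lift the curve to states with positions $y_0(\Omega),z_0(\Omega)$. Choose the phase so that $p_0=y_0+z_0$ satisfies $\langle ip_0,dp_0/d\Omega\rangle=0$. A solution on the curve is then $e^{i\vartheta}(y_0,z_0)$, with $\dot\vartheta=\Omega$ and $\dot\Omega=f$. Each time derivative acts as $i\Omega+f\,d/d\Omega$.

Eliminating $\nabla W$ between the two equations of (6) gives

$$z_0=\frac{b(\omega^2-\Omega^2)}{aP(i\Omega)}\,y_0+O(|f|).$$

As $\Omega\to\omega$, we have $z_0\to0$, $f\to0$ and $\|y_0\|\to\|p^*\|$. Hence $\langle iz,\dot z\rangle=\Omega\|z_0\|^2+o(|f|)$. Substituting this and $\dot M=(I+o(1))f$ into (7) proves (13). ∎

Step 3 shows when the nondegeneracy assumptions hold. A genericity result related to part (b), for triangulated graphs, appears in [14]. Part (c) uses the classical pairing of a positive stress with infinitesimal rigidity [15].

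**Lemma 3.6.**

*(a) C4 holds for $n=2$. For $n=3$, it holds except possibly at one value of $k_5$.*

*(b) Let $n\ge3$ and $\ell=R/(n-1)>r$. Suppose $nk_5\alpha(\ell)<\ell$ when $\psi=0$, as is true for all large $R$. Then C4 holds for almost every sufficiently small polynomial $\psi$ of degree less than $n(n-1)$.*

*(c) Let $\psi=0$, and let $R^2/r^2$ be a non-integer greater than $2$. For every $n\ge2$, $W$ has a regular minimum for all sufficiently small $k_5$.*

*(d) For $n=4$, a critical square whose diagonal is shorter than $R$ is a regular minimum.*

*Proof.* The function $V$ is strictly convex, with its minimum at some $s_0\in(r,R)$. For a variation $u$, let $u_{jl}^\parallel$ and $u_{jl}^\perp$ be the components of $u_j-u_l$ along and across $p_j-p_l$. The Hessian is

$$\sum_{j<l}\left[V''(s_{jl})(u_{jl}^\parallel)^2+\frac{V'(s_{jl})}{s_{jl}}(u_{jl}^\perp)^2\right].\tag{14}$$

By strict convexity, each ordering of the agents on a line admits at most one critical point up to rotation. At such a point, an end agent $j$ satisfies $\sum_lV'(s_{jl})=0$. Suppose $n\ge3$ and no distance equals $R$. Moving this agent sideways, and recentering, gives (14) the value

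$$\sum_lV'(s_{jl})\left(\frac1{s_{jl}}-\frac1{s_0}\right)<0 .$$

Such collinear critical points are therefore saddles.

(a) A critical pair or a noncollinear critical triple has all distances equal to $s_0$. It is a regular minimum by (14). By uniqueness, a collinear critical triple is $(-s,0,s)$ up to rotation and relabeling, with $V'(s)+V'(2s)=0$. Thus $s<s_0<R$, and $2s=R$ for at most one value of $k_5$.

(b) The inequalities $\alpha'<0$ and $nk_5\alpha(\ell)<\ell$ persist for small $\psi$. Suppose a critical configuration has diameter at least $R$. Its projection on the direction of a diameter has a gap of length at least $\ell$. Since $V'>0$ on $[\ell,\infty)$, every pair across the gap attracts. This contradicts equilibrium, so all distances are below $R$.

Consider the noncollinear configurations with distances in $(r,R)$, normalized by $p_1-p_2>0$. Split this semialgebraic set into finitely many smooth manifolds $S$, on each of which the pattern of equal distances is fixed. Two facts hold at each point of $S$:

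- The differentials of the distinct distances span the cotangent space, because the complete framework is infinitesimally rigid.
- By Hermite interpolation, the values of $V'$ and $V''$ at these distances can be prescribed freely through $\psi$.

Thus $d(W|_S)=0$ imposes $\dim S$ independent affine conditions on $\psi$. The pairs $(p,\psi)$ satisfying them form an affine bundle over $S$, of total dimension $n(n-1)$.

On each fiber, the determinant of (14) on $(ip)^\perp$ is a nonzero polynomial: making every $V''$ large with $V'$ fixed makes (14) positive definite there. By Fubini's theorem its zeros form a null subset of the bundle. Their projection to the coefficient space, which has the same dimension, is also null. For every other small $\psi$, all noncollinear critical points are nondegenerate, hence isolated, modulo rotation. This proves C4.

(d) Number the vertices cyclically. By symmetry, (14) splits over the linear variations $u_j=Lp_j$, with $L$ a real linear map, and the alternating variations $u_j=(-1)^jw$.

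For the former, criticality gives $\sum V'(s_{jl})|u_j-u_l|^2/s_{jl}=0$. So (14) reduces to $\sum(V''-V'/s)(u^\parallel)^2$. Since $V''-V'/s=k_5(\alpha/s-\alpha')>0$, this vanishes only for a rotation.

For the latter, (14) equals $8|w|^2(V''(s)+V'(s)/s)$, where $s$ is the side. This is positive because $V''(s)>1/4$ and

$$\frac{V'(s)}s=-\frac{V'(\sqrt2s)}{\sqrt2s}>-\frac14.\tag{15}$$

(c) For $n=2,3$, use the pair and the equilateral triangle. For $n=4$, the equality in (15) determines a critical square whose side tends to $r$ as $k_5\to0$, so (d) applies.

For $n\ge5$, take rows of the triangular lattice of spacing $r$, centered on a vertical axis, as in the table. Translate the resulting configuration $p^0$ to have centroid $0$. Its contact framework consists of triangles glued along edges, so it is infinitesimally rigid.

| $n$ (with $m\ge2$) | Row lengths | Values of $\tau$ |
|---|---|---|
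| $5$ | $3,\ 2$ | $1/5$ |
| $3m$ | $m+1,\ m,\ m-1$ | $(3m-2)/(3m^2),\ (3m+2)/(3m^2)$ |
| $3m+1$ | $m,\ m+1,\ m$ | $1/(m+1),\ 1/(m+1)$ |
| $3m+2$ | $m+1,\ m,\ m+1$ | $1/m,\ 1/m$ |

We construct positive contact weights with $p_j^0=\sum_lw_{jl}(p_j^0-p_l^0)$. Consider adjacent rows of lengths $h+1$ and $h$. Join the $j$th agent of the shorter row to its left and right neighbors in the longer row, with weights $\tau(h+1-j)$ and $\tau j$. Each agent of the longer row receives total weight $\tau h$, and each agent of the shorter row receives $\tau(h+1)$. The tabulated values then satisfy the vertical equations.

These edges contribute $\tau x$ to the horizontal equation of an agent at abscissa $x$ in the longer row, and $-\tau x$ in the shorter row. In every row, the part left to balance is a positive multiple of $x$. Partial sums along the row give positive weights for its horizontal edges.

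Now put $p=p^0+k_5u$ with $u\perp ip^0$. No lattice distance equals $R$. As $k_5\to0$, the function $W/k_5$, after subtraction of a constant, converges locally in $C^2$ to

$$\sum_{\text{contacts}}\left(rw_{jl}u_{jl}^\parallel-\log u_{jl}^\parallel\right)$$

on the cone where all these $u_{jl}^\parallel$ are positive. The cone contains $u=p^0$. By rigidity, the limit has positive definite Hessian and tends to infinity at the boundary of the cone and at infinity. Its nondegenerate minimum persists for small $k_5$. ∎

The main theorems follow from these three steps.

**Theorem 3.1.** *Let $\omega>0$ and assume C1 and C2. For each solution there are constants $\sigma_j\in\{0,1,-1\}$ such that*

$$v_j-v_d-i\sigma_j\omega\,(x_j-x_d)\to0\qquad\text{for every }j.$$

*If $\sigma_j=\sigma_l$, then $\dot s_{jl}\to0$. If $\sigma_j\ne\sigma_l$, then*

$$\liminf_{t\to\infty}\big|\,|x_j-x_d|-|x_l-x_d|\,\big|\ge R.$$

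*For $n\le6$, all the $\sigma_j$ coincide.*

*Proof.* Fix a state in $\Gamma$. By Lemmas 3.2 and 3.3, each agent with $p_j\ne0$ has a spin $\sigma_j=\dot p_j/(i\omega p_j)\in\{0,\pm1\}$. Two such agents with different spins belong to different components and eventually lie on a common ray. Their radii therefore differ by at least $R$.

Give an agent at the origin the spin of a nearest other agent. This is well defined and preserves the separation property.

Each $\sigma_j$ is locally constant on $\Gamma$. This is clear where $p_j\ne0$. Suppose $p_j=0$ at $X\in\Gamma$, and let $X'\in\Gamma$ be close to $X$. There are two cases.

- If $p_j=0$ at $X'$, then $j$ takes its spin from an agent that is also nearest at $X$.
- Otherwise $j$ has a neighbor $l$ at $X'$, since an isolated agent sits at the origin. At $X$ we have $|p_l|\le R$, so the radius of $l$ differs from that of a nearest agent by less than $R$. Those two agents have the same spin.

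In both cases $\sigma_j(X')=\sigma_j(X)$. Connectedness of $\Gamma$ makes each $\sigma_j$ constant. Together with convergence of the mean, this gives the asserted limits.

Finally, suppose the spins differ, and order the agents by radius. The two innermost agents share a spin, since the innermost is at the origin or has a neighbor. Beyond the first change of spin lies a component with all radii greater than $R$. Each of its edges subtends less than $60^\circ$ at the origin. With at most four agents it would lie in an open half-plane, although its centroid is $0$. Hence $n\ge2+5$. ∎

**Theorem 3.2.** *Let $\omega>0$, assume C2 and C3, and let $p^*$ be a regular minimum. A nonempty open set of initial states leads to a spinning fence of rate $\omega$ with the distances of $p^*$. On this set,*

$$\Omega(t)-\omega\sim\frac1{4\gamma\omega^3t}.$$

*Its mirror image leads to spinning fences of rate $-\omega$.*

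*Proof.* By (13), $\dot\Omega=-(4\gamma\omega^3+o(1))(\Omega-\omega)^2$ on the center curve. A solution starting slightly above $\omega$ decreases to $\omega$ at the stated rate. By Lemma 3.1, the same asymptotics hold on the nonempty open set $\{\pi>\omega\}$ near $X^*$. Complex conjugation gives the last claim. ∎

For the final result, fix $k_5$ and $\alpha$, and write $\theta=(k_1,k_2,k_3,k_4,\omega)$. The violation of the equality in C2 is measured by

$$\Delta=\frac{k_2k_3-k_4\delta}{k_2-k_4}.$$

**Theorem 3.3.** *Assume C4, and let $\theta^\circ$ satisfy C2 with $\omega=0$. For almost every initial state $(x_j,v_j,\epsilon_j,\zeta_j)_{j=1}^n$ satisfying C1, the following hold.*

*(a) At $\theta^\circ$, the distances converge to those of a regular minimum and the velocities match, but $\Omega(t)\sim\pm(4\gamma t)^{-1/4}$ with $\gamma=bc/(a\kappa^2)$. The fence turns through an angle of order $t^{3/4}$.*

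*(b) There is a neighborhood of $\theta^\circ$, depending on the initial state, in which every $\theta$ with $\omega>0$ produces a spinning fence of rate*

$$\pm\sqrt{\omega^2+\max(\Delta,0)} .$$

*Under C2 this rate is $\pm\omega$.*

*Consequently, if the initial state has a density supported on C1, the probability of velocity matching tends to $0$ as $\theta\to\theta^\circ$ with $\omega>0$.*

*Proof.* (a) At $\theta^\circ$, Lemma 3.2 and C4 show that the reduced limit set is connected and countable. It is therefore a single equilibrium.

At a saddle, (12) has a positive root for each $\chi<0$. By the center-stable manifold theorem [13], solutions that remain near this equilibrium lie in a $C^1$ hypersurface. The finite-time flow maps are locally bi-Lipschitz, so the initial states converging to any of the countably many saddles form a null set. The same argument discards the states that reach the local strong stable manifold of a regular minimum.

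Every remaining solution converges to the equilibrium $X^*$ of a regular minimum. At some large time $T$, it has $\Omega_0:=\pi(X(T),\theta^\circ)$ small and nonzero. By (13), $\dot\Omega=-(\gamma+o(1))\Omega^5$ on the center curve. Integration and Lemma 3.1 give the asymptotics of $\Omega$. The rotation angle is $\int\Omega\,dt$ up to a bounded term, which proves (a).

(b) By reflection, assume $\Omega_0>0$. We first find the reduced equilibria near $X^*$ for nearby $\theta$. They are the solutions $e^{i\Omega t}(p_0,\xi_0)$ of (5). With $N(\lambda)=\lambda^2+k_4\lambda+k_3+\omega^2$, their equations are

$$\xi_0=-\frac{P(i\Omega)}{N(i\Omega)}p_0,\qquad \nabla W(p_0)=-Dp_0,\qquad D=(\omega^2-\Omega^2)\frac{P(i\Omega)}{N(i\Omega)}.$$

Since $\langle ip_0,\nabla W(p_0)\rangle=0$, the number $D$ must be real. Direct multiplication gives

$$\operatorname{Im}\big(P(i\Omega)\overline{N(i\Omega)}\big)=(k_2-k_4)\,\Omega\,(\omega^2+\Delta-\Omega^2).$$

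Hence $D$ is real exactly when

$$\Omega\,(\Omega^2-\omega^2)\,(\Omega^2-\omega^2-\Delta)=0.\tag{16}$$

Conversely, each real root of (16) gives a small real $D$ when $\theta$ is close to $\theta^\circ$. The implicit function theorem at the regular minimum then supplies $p_0$. The zeros of $f(\cdot,\theta)$ are thus precisely the real roots of (16).

Let $X_\theta$ be the reduced solution with parameters $\theta$ and the given initial state. For $\theta$ sufficiently close to $\theta^\circ$, continuity gives three facts:

- $X_\theta$ is collision-free on $[0,T]$, and $\pi(X_\theta(T),\theta)\in[\Omega_0/2,2\Omega_0]$.
- $f(\cdot,\theta)<0$ on this interval.
- Every real root of (16) lies below $\Omega_0/2$.

The corresponding solution on the center curve decreases to the largest root, which is $\sqrt{\omega^2+\max(\Delta,0)}$. Lemma 3.1 and convergence of the mean prove (b). The probability statement follows by dominated convergence. ∎

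**Remark 3.2.** A constant-velocity target hides the effect, because the residual spin decays to zero, although only as $t^{-1/4}$. A small positive frequency places an equilibrium of (13) in the way, and the decay stops there. Part (b) shows that slightly detuning the equality in C2 does not remove the spin.

**Remark 3.3.** The results have three limitations. Theorem 3.1 does not assert convergence to a single shape. Theorems 3.2 and 3.3 concern the full initial state and make no claim about a prescribed slice such as $\epsilon_j(0)=\zeta_j(0)=0$. Finally, C4 is not established for the unmodified function $\psi=0$ when $n\ge4$.

## 4 Numerical Example

The simulation in [1] uses $n=4$, $r=2$, $R=10$, $\psi=0$, $\omega^2=0.1$ and

$$(k_1,k_2,k_3,k_4,k_5)=(2.2,\ 6,\ 0.1,\ 3,\ 20).$$

As printed, these gains violate C2, since $k_2k_3=0.6$ and $k_4\delta=3.3$. We take $k_3=0.55$ and keep all other values. Then C2 holds, and so does C3, because

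$$k_4^2\omega^2=0.9<0.9075=3k_3^2 .$$

By (15), the side $s$ of the critical square solves

$$20\left(\frac{\alpha(s)}s+\frac{\alpha(\sqrt2s)}{\sqrt2s}\right)=\frac12 .$$

The left side is decreasing. It exceeds $0.52$ at $s=5.9$ and is below $0.49$ at $s=6$. Thus $s\approx5.96$, and the diagonal is about $8.43<R$. Lemma 3.6(d) shows that this square is a regular minimum.

By Theorem 3.2, an open set of initial states leads to a square that is centered on the target and turns at rate $\sqrt{0.1}$. For these solutions,

$$|v_j-v_d|\to\frac{\omega s}{\sqrt2}\approx1.33,\qquad j=1,\dots,4,$$

whereas [1, Theorem 3.1] asserts the limit $0$. This conclusion is analytic and uses no simulated trajectory.

## 5 Conclusion

Under the conditions of [1], with $\omega>0$ and a repulsion function of the form (3), the limit motions consist of rigid shells whose rates belong to $\{0,\pm\omega\}$. The nonzero rates attract open sets whenever C3 holds and a regular minimum exists. Under C4, spin becomes overwhelmingly likely as the parameters approach admissible ones with $\omega=0$. It remains open whether C4 can be removed and whether spin is also typical when the internal models start from zero.

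## References

[1] B.-B. Hu, H.-T. Zhang and Y. Shi, "Cooperative label-free moving target fencing for second-order multi-agent systems with rigid formation," *Automatica* 148, 2023; arXiv:2311.00978.

[2] Z. Chen, "A cooperative target-fencing protocol of multiple vehicles," *Automatica* 107, 2019.

[3] L. Kou, Z. Chen and J. Xiang, "Cooperative fencing control of multiple vehicles for a moving target with an unknown velocity," *IEEE Trans. Automatic Control* 67, 2022.

[4] L. Kou, Y. Huang, Z. Chen, S. He and J. Xiang, "Cooperative fencing control of multiple second-order vehicles for a moving target with and without velocity measurements," *Int. J. Robust and Nonlinear Control* 31, 2021.

[5] B.-B. Hu, Y. Zhou, H. Wei, Y. Wang and C. Lv, "Ordering-flexible multi-robot coordination for moving target convoying using long-term task execution," arXiv:2401.06439.

[6] "Distributed label-free fencing of second-order multi-agent systems for a moving target with an unknown time-varying acceleration," *IEEE Control Systems Letters*, pp. 38–43.

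[7] Z. Pan and B. M. Chen, "Cooperative target fencing of multiple vehicles for a general target with connectivity preservation and collision avoidance," *J. Systems Science and Complexity*, 2024; doi:10.1007/s11424-024-3428-1.

[8] S. Mou, A. S. Morse, M. A. Belabbas, Z. Sun and B. D. O. Anderson, "Undirected rigid formations are problematic," arXiv:1503.00812.

[9] K. Shi and I. R. Manchester, "Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping," arXiv:2605.06097.

[10] C. Kolon, C. Medynets and I. Popovici, "On the stability of rotating states in second-order self-propelled multi-particle systems," arXiv:2105.11419.

[11] J. Carr, *Applications of Centre Manifold Theory*, Springer, 1981.

[12] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations* 31, 1979.

[13] A. Vanderbauwhede, "Centre manifolds, normal forms and elementary bifurcations," *Dynamics Reported* 2, 1989.

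[14] X. Chen, "A remark on formation control with triangulated Laman graphs: Genericity of equivariant Morse functions," arXiv:1503.06506.

[15] B. Roth and W. Whiteley, "Tensegrity frameworks," *Trans. American Mathematical Society* 265, 1981.
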